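# A SAFEGUARDED SYMMETRIC RANK-ONE TRUST REGION METHOD FOR SIMPLE BOUNDS FINDS A LOCAL MINIMIZER OF ALMOST EVERY OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust region methods that minimize a $C^3$ function on a bounded box, use the negative curvature of their model, and apply the symmetric rank-one (SR1) update after every trial step. Under the usual test on the SR1 denominator, we bound the sum of the norms of the rank-one corrections by the initial error and the variation of the true Hessian. Global convergence follows without any assumption on the generated matrices. Suppose also that Powell's symmetric Broyden update is used when the test fails. Then, for any fixed starting data and almost every objective in the sense of prevalence, the method reaches a strict local minimizer, either finitely at a vertex or Q-superlinearly. In the second case the reduced matrices converge to the true reduced Hessian. If failed updates are skipped instead, the same holds for runs with finitely many skips.

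**Key words.** trust regions, symmetric rank-one update, simple bounds, saddle points, superlinear convergence

## 1. Introduction

A method for nonconvex minimization with bounds should settle on an active set, converge quickly, and end at a local minimizer. When only gradients are available, it must also learn the curvature it needs from its own steps.

Conn, Gould and Toint [4] reduced these requirements to conditions on the model Hessians $B_k$. A subsequence of their iterates approaches criticality if $\|B_k\|$ grows slowly enough, for instance linearly, as in Powell's theory [16]. The active bounds are identified under a stronger growth condition. A second-order conclusion follows if $B_k$ reflects the negative curvature of the objective, and they point out that poor matrices can drive the method to a critical point that is not a minimizer. This leaves the question of whether a secant update supplies these properties by itself.

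The SR1 update is the natural candidate, since it can produce indefinite matrices. Its standard safeguard is a lower bound on the cosine of an angle, and a direct estimate then allows $\|B_k\|$ to grow exponentially. The classical results therefore make assumptions about the run. Convergence of $B_k$ to the Hessian is proved in [5] for uniformly linearly independent steps. Khalfan, Byrd and Schnabel [10], [3] obtain $(n+1)$-step superlinear convergence to a minimizer, assuming that the matrices are bounded and that the test always holds. Explicit superlinear rates are known for variants that modify the matrix to keep it above the Hessian [19], [20]. For BFGS and DFP, the matrices converge near a minimizer, but their limit need not be the Hessian [8]. Avoidance of saddle points has been proved for first-order methods from random starts [11], [12], and for a randomized trust region method with Hessian information [7]. We know of no such theorem for SR1.

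We consider the method of [4] with SR1 updates at all trial steps and with steps that use the negative curvature of the model. When the safeguarding test fails, the update is either skipped or replaced by Powell's symmetric Broyden (PSB) update [14]. For a $C^3$ objective on a bounded box we prove the following.

1. The matrices grow at most linearly, and every infinite run has a critical limit point. If the critical points are nondegenerate and have distinct values, then the matrices are bounded, the iterates converge, and the active bounds are identified.
2. If, in addition, only finitely many updates are skipped, convergence is Q-superlinear. The PSB variant never skips.
3. Fix the implementation and the starting data. For almost every objective, a run with finitely many skips either stops at a vertex that is a strict local minimizer, or converges to a strict local minimizer and recovers the reduced Hessian there.

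The algorithm is deterministic and evaluates one gradient per iteration. Section 2 describes it, §3 contains the analysis, and §4 discusses what remains open.

## 2. An SR1 algorithm for bound constrained optimization

The problem is

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbf R^n: l\le x\le u\},\tag{1}$$

with finite bounds $l_i<u_i$. Norms are Euclidean or spectral. We assume the following throughout.

**(AS.1)** The function $f$ belongs to $C^3(\mathbf R^n)$.

Let $L$ be the Lipschitz constant of $\nabla^2f$ on $\Omega$, and let $P$ be the projection onto $\Omega$. We write $I(x)$ for the set of bounds active at $x$ and $F(x)$ for the set of free variables. A *reduced* vector or matrix is its restriction to the free variables. The continuous function

$$\chi(x)=\big[\nabla f(x)^T(x-P[x-\nabla f(x)])\big]^{1/2}\tag{2}$$

vanishes exactly at the critical points of (1). A critical point is *nondegenerate* if its reduced Hessian is nonsingular and every variable at a bound has a nonzero partial derivative.

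At $x_k$, put $g_k=\nabla f(x_k)$, $\chi_k=\chi(x_k)$ and

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks,\qquad d_k(t)=P[x_k-tg_k]-x_k.\tag{3}$$

The generalized Cauchy point of [4] is $x_k^C=x_k+d_k(t_k^C)$, where $t_k^C$ is the first local minimizer of $m_k(x_k+d_k(t))$ subject to $t\ge0$ and $\|d_k(t)\|\le\Delta_k$.

Let $\delta_k=f(x_k)-m_k(x_k+s_k)$ be the predicted decrease, and fix $\beta\in(0,\frac12]$. The step must satisfy

$$x_k+s_k\in\Omega,\quad \|s_k\|\le\Delta_k,\quad I(x_k^C)\subseteq I(x_k+s_k),\quad \delta_k\ge\beta[f(x_k)-m_k(x_k^C)].\tag{4}$$

Two more conditions apply only when $I(x_k)=I(x_k^C)=I(x_k+s_k)$. Let $-\tau_k$ be the minimum of zero and the least eigenvalue of the reduced $B_k$. Let $\kappa_k$ be the least distance from a free component of $x_k$ to one of its bounds. We require

$$\delta_k\ge\beta\tau_k\min(\Delta_k,\kappa_k)^2,\tag{5}$$

$$\|s_k\|\ge\beta\Delta_k\quad\text{or}\quad [g_k+B_ks_k]_i=0\ \text{ for all } i\in F(x_k).\tag{6}$$

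These conditions concern the model alone. To meet them when $I(x_k^C)=I(x_k)$, take the better of $x_k^C$ and a step of length $\min(\Delta_k,\kappa_k)$ along a suitably signed eigenvector for the least eigenvalue. Then apply conjugate gradients in the free variables until a stationary point, a bound or the trust region boundary is reached.

The algorithm uses constants $0<\mu<\eta<1$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$ and $\theta\in(0,1]$.

**Step 0.** Choose $x_0\in\Omega$, a symmetric $B_0$ and $\Delta_0>0$. Evaluate $f$ and $\nabla f$ at $x_0$, and set $k=0$.

**Step 1.** Stop if $\chi_k=0$. Otherwise compute $s_k$ satisfying (4)–(6).

**Step 2.** Evaluate $f$ and $\nabla f$ at $x_k+s_k$, and set $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$.

**Step 3.** If $\rho_k>\mu$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Choose

$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\ \max(\Delta_k,\gamma_2\|s_k\|)]&\text{if }\rho_k\ge\eta,\\ [\gamma_1\Delta_k,\ \Delta_k]&\text{if }\mu<\rho_k<\eta,\\ [\gamma_0\Delta_k,\ \gamma_1\Delta_k]&\text{if }\rho_k\le\mu.\end{cases}\tag{7}$$

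**Step 4.** Put $y_k=\nabla f(x_k+s_k)-g_k$ and $r_k=y_k-B_ks_k$. If

$$|r_k^Ts_k|\ge\theta\|r_k\|\,\|s_k\|,\tag{8}$$

apply the SR1 update

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k},\tag{9}$$

where the correction is zero if $r_k=0$. If (8) fails, the *skipping variant* sets $B_{k+1}=B_k$, and the *switching variant* applies the PSB update

$$B_{k+1}=B_k+\frac{r_ks_k^T+s_kr_k^T}{\|s_k\|^2}-\frac{(r_k^Ts_k)s_ks_k^T}{\|s_k\|^4}.\tag{10}$$

Increase $k$ and return to Step 1.

This is a member of the class of [4], with identity scaling. As in [3], the matrix is updated after rejected steps too, and the radius grows only after a step comparable to it. A typical threshold is $\theta=10^{-8}$ [13].

## 3. Convergence analysis

We first prove an inequality for the update that holds for arbitrary steps. We then use it to show that the iterates converge and to find their rate. Finally we show that fast convergence with a wrong matrix is destroyed by almost every perturbation of the objective.

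### 3.1. Controlling the growth of the matrices

On a quadratic, each nontrivial SR1 update lowers the rank of the error matrix by one. Rank is not stable under perturbation, so we replace it by a weighted sum of singular values in which the *smallest* singular values have the largest weights.

For a symmetric matrix $E$, let $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ be its singular values, and put $\sigma_{n+1}(E)=0$. Define

$$K=\frac2{\theta^2},\qquad \Phi(E)=\sum_{i=1}^n(1+K)^{i-1}\sigma_i(E),\qquad \Lambda=\sum_{i=1}^n(1+K)^{i-1}.\tag{11}$$

Singular values are 1-Lipschitz, so

$$\|E\|\le\Phi(E),\qquad |\Phi(E)-\Phi(E')|\le\Lambda\|E-E'\|.\tag{12}$$

**LEMMA 1.** *Let $E$ be symmetric, $\|s\|=1$ and $\omega=\|Es\|>0$.*

(i) *If $|s^TEs|\ge\theta\omega$ and $E_+=E-Ess^TE/(s^TEs)$, then*
$$\Phi(E)-\Phi(E_+)\ge\|E_+-E\|/K.$$

(ii) *If $E_+=\Pi E\Pi$ with $\Pi=I-ss^T$, then $\sigma_i(E_+)\le\sigma_i(E)$ for all $i$, and*
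$$2\|E\|\,[\Phi(E)-\Phi(E_+)]\ge\omega^2.$$

*Proof.* (i) Write $\sigma_i=\sigma_i(E)$ and $w=Es/\omega$, so that $|w^Ts|\ge\theta$. Then

$$E_+=\Big(I-\frac{ws^T}{w^Ts}\Big)E,\qquad E_+s=0,$$

and the oblique projector in parentheses has norm at most $1/\theta$. Since $\sigma_1\ge\omega$, there is a largest index $j$ with $\sigma_j>\theta\omega/2$. For this index

$$\|E_+-E\|\le\omega/\theta\le K\sigma_j.\tag{13}$$

We claim that

$$\sigma_i(E_+)\le K\sigma_{i+1}\qquad(j\le i\le n).\tag{14}$$

Let $V$ be the $(n-i)$-dimensional space spanned by eigenvectors of $E$ belonging to $\sigma_{i+1},\dots,\sigma_n$. For $v\in V$,

$$|w^Tv|=|s^TEv|/\omega\le\tfrac12\theta\|v\|.$$

If $v_0$ is the orthogonal projection of $s$ onto $V$, then $\|s-v_0\|\ge|w^T(s-v_0)|\ge\theta/2$. The angle between $s$ and any nonzero $v\in V$ thus has sine at least $\theta/2$. Hence $V+\operatorname{span}\{s\}$ has dimension $n-i+1$, and $\|v+ts\|\ge\theta\|v\|/2$ for every real $t$. On this space

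$$\|E_+(v+ts)\|=\|E_+v\|\le\sigma_{i+1}\|v\|/\theta\le K\sigma_{i+1}\|v+ts\|.$$

The minimax characterization of singular values gives (14).

For $i<j$, (13) gives $\sigma_i(E_+)\le\sigma_i+K\sigma_j$. The weights $c_i=(1+K)^{i-1}$ satisfy $K\sum_{i<j}c_i=c_j-1$ and $Kc_i\le c_{i+1}$. Therefore

$$\Phi(E_+)\le\sum_{i<j}c_i\sigma_i+(c_j-1)\sigma_j+\sum_{i>j}c_i\sigma_i=\Phi(E)-\sigma_j,$$

and (13) completes the proof of (i).

(ii) Multiplication by an orthogonal projector increases no singular value. In the Frobenius norm, $\|E\|_F^2=\omega^2+\|E\Pi\|_F^2\ge\omega^2+\|E_+\|_F^2$. Consequently

$$\omega^2\le2\|E\|\sum_i[\sigma_i(E)-\sigma_i(E_+)]\le2\|E\|\,[\Phi(E)-\Phi(E_+)].\qquad\square$$

Now define

$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad E_k=B_k-G_k,\qquad \omega_k=\frac{\|r_k\|}{\|s_k\|}.$$

Then $y_k=G_ks_k$ and $r_k=-E_ks_k$. Let $\mathcal R$ and $\mathcal P$ be the sets of iterations that use (9) and (10), respectively.

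**THEOREM 2.** *Let $V_k=\|B_0-G_0\|+\sum_{j<k}\|G_{j+1}-G_j\|$. For either variant,*

$$\|B_{k+1}-G_k\|+\frac1K\sum_{j\in\mathcal R,\ j\le k}\|B_{j+1}-B_j\|\le\Lambda V_k,\qquad \sum_{j\in\mathcal P,\ j\le k}\omega_j^2\le2\Lambda^2V_k^2.\tag{15}$$

*Proof.* Unless $B_{j+1}=B_j$, the matrix $B_{j+1}-G_j$ is obtained from $E_j$ by one of the operations of Lemma 1. Thus $D_j=\Phi(E_j)-\Phi(B_{j+1}-G_j)\ge0$. Using (12) each time $G_j$ is replaced by $G_{j+1}$, we obtain

$$\Phi(B_{k+1}-G_k)+\sum_{j\le k}D_j\le\Lambda V_k.$$

In particular $\|E_k\|\le\Phi(E_k)\le\Lambda V_k$. Both inequalities now follow from the lower bounds on $D_j$ in Lemma 1. □

The proof uses only the symmetry of the $G_k$ and the relations $y_k=G_ks_k$. Since the $G_k$ are bounded, $\|B_k\|=O(k)$. The test (8) alone therefore guarantees the growth condition (AS.4) of [4].

The segments defining $G_j$ and $G_{j+1}$ share the point $x_{j+1}$, so we also have

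$$\|G_{j+1}-G_j\|\le L(\|s_j\|+\|s_{j+1}\|).\tag{16}$$

### 3.2. Global and superlinear convergence to critical points

In this subsection $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. Put

$$b_k=1+\max_{j\le k}\|B_j\|,\qquad \pi_k(t)=-g_k^Td_k(t),\qquad \nu_k=\min(\chi_k/b_k,\Delta_k).$$

We need the following form of the Cauchy decrease estimate (compare [4], [18]).

**LEMMA 3.** *At every iteration,*

$$\delta_k\ge\tfrac12\beta\pi_k(t)\quad\text{for }0\le t\le\min(t_k^C,1/b_k),\qquad\text{and}\qquad\delta_k\ge\tfrac14\beta\chi_k\nu_k.\tag{17}$$

*Moreover, there is $c_0>0$ such that $\Delta_k\le c_0\chi_k/b_k$ implies $\rho_k\ge\eta$.*

*Proof.* We drop the index $k$. We have $\pi(t)=\sum_i|g_i|\min(t|g_i|,a_i)$, where $a_i$ is the distance to the bound towards which variable $i$ moves. Hence $\pi$ is concave, $\pi(1)=\chi^2$ and $\|d(t)\|^2\le t\pi(t)$. For $t\le1/b$, the model decrease at $x+d(t)$ is at least $\pi(t)-\frac12b\|d(t)\|^2\ge\frac12\pi(t)$. The model is nonincreasing along the path up to $t^C$, which gives the first inequality.

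Now take $t=\min(t^C,1/b)$. By concavity, $\pi(t)\ge t\chi^2$. If $t=1/b$, this gives $\pi(t)\ge\chi^2/b$. If $\|d(t)\|=\Delta$, then $\pi(t)^2\ge t\chi^2\cdot\Delta^2/t$, so $\pi(t)\ge\chi\Delta$.

In the remaining case, let $-z$ be the right derivative of $d$ at $t$. The right derivative of the model, $-\|z\|^2-d(t)^TBz$, is nonnegative, and so $\|z\|\le b\|d(t)\|$. Concavity then gives

$$\chi^2\le\pi(t)+\|z\|^2\le(1+b^2t)\pi(t)\le2b\,\pi(t).$$

This proves (17). The last assertion follows from (17) and

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le Cb_k\Delta_k^2.\qquad\square\tag{18}$$

For convergence of the whole sequence we use the following condition, which Lemma 7 will show to be generic.

**(AS.2)** All critical points of (1) are nondegenerate, and no two have the same function value.

The next proof combines Powell's treatment of matrices bounded by the path length [15] with a Łojasiewicz argument of the kind used in [1].

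**THEOREM 4.** *Every infinite run of either variant satisfies $\liminf\chi_k=0$. If (AS.2) holds, then $\sum_k\|s_k\|<\infty$, the matrices $B_k$ are bounded, and $x_k$ converges to a critical point.*

*Proof.* Assume that $\inf\chi_k>0$ or that (AS.2) holds. We derive the conclusions of the second sentence in both cases. They rule out the first case, and the theorem follows.

Let $f_\infty=\lim f(x_k)$ and $e_k=f(x_k)-f_\infty$. We first show that

$$e_k\le C\chi_k^2,\qquad\|x_{k+1}-x_k\|\le C(\chi_k+\chi_{k+1}).\tag{19}$$

This is clear if $\inf\chi_k>0$. Otherwise there is exactly one critical point $x_*$ with value $f_\infty$, and $\chi_k$ is bounded away from zero for the iterates outside any given neighborhood of $x_*$. For feasible $x$ near $x_*$, with $F=F(x_*)$,

$$\chi(x)^2=\sum_{i\in F}|\partial_if(x)|^2+\sum_{i\notin F}|\partial_if(x)|\,|[x-x_*]_i|.$$

Nondegeneracy gives $\sum_{i\notin F}|[x-x_*]_i|\le C\chi(x)^2$, and then $\|x-x_*\|\le C\chi(x)$. Taylor's formula gives $f(x)-f_\infty\le C\chi(x)^2$. This proves (19).

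By Lemma 3, the set $S$ of successful iterations is infinite. For $k\in S$, (17) and (19) yield

$$\sqrt{e_k}-\sqrt{e_{k+1}}\ge\frac{\mu\delta_k}{2\sqrt{e_k}}\ge c\,\nu_k,\qquad\text{so that}\qquad\sum_{k\in S}\nu_k<\infty.\tag{20}$$

Put $\lambda_k=1+\sum_{j\in S,\,j<k}\|s_j\|$. By (7), a successful iteration adds at most $\gamma_2\|s_j\|$ to the radius, and an unsuccessful one removes at least $(1-\gamma_1)\|s_j\|$. Together with (15) and (16), this gives

$$\sum_{j<k}\|s_j\|\le C\lambda_k,\qquad b_k\le C\lambda_k.\tag{21}$$

Let $k<k'$ be consecutive elements of $S$. By Lemma 3 and (7),

$$\Delta_{k'}\ge\min(\gamma_1\Delta_k,\ \gamma_0c_0\chi_{k'}/b_{k'}).$$

Since $x_{k'}=x_{k+1}$, it follows from (19) that

$$\|s_k\|\le C\big[\min(\Delta_k,\chi_k)+\min(\Delta_k,\chi_{k'})\big]\le Cb_{k'}(\nu_k+\nu_{k'}).$$

Moreover $b_{k'}\le C\lambda_{k'}=C\lambda_{k+1}$. By (20), the series $\sum_k(1-\lambda_k/\lambda_{k+1})$ therefore converges. Hence $\prod_k\lambda_k/\lambda_{k+1}>0$, and $\lambda_k$ is bounded.

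By (21), the steps are summable and the matrices are bounded. If the limit of $x_k$ were not critical, Lemma 3 would bound $\Delta_k$, and hence $\nu_k$, away from zero. This contradicts (20). □

The following identification property is that of [4, Theorem 14]. We give a short proof for the present setting.

**LEMMA 5.** *Assume (AS.2), and let an infinite run converge to $x_*$. Then $I(x_k)=I(x_k^C)=I(x_k+s_k)=I(x_*)$ for all large $k$.*

*Proof.* Consider only large $k$. Fix a bound active at $x_*$, on variable $i$ say, and let $a_k$ be the distance from $x_k$ to it. The component $[g_k]_i$ is bounded away from zero, and $-g_k$ points towards this bound. By (4), once $a_k=0$ the bound is active at all later iterates, Cauchy points and trial points.

Suppose that $a_k>0$ for all large $k$. The projected path meets the bound at $t=a_k/|[g_k]_i|$, which tends to zero. Before that time the model has a negative right derivative along the path. There are two cases.

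- If $x_k^C$ misses the bound, then $\Delta_k=\|d_k(t_k^C)\|\le Ct_k^C\le Ca_k$. Also $\delta_k\ge c\,t_k^C\ge c\Delta_k$ by (17), so $\rho_k\ge\eta$ by (18).
- If $x_k^C$ is on the bound, the iteration is unsuccessful, since $a_{k+1}>0$. Here $\delta_k\ge ca_k$ by (17), so $\Delta_k\ge c\sqrt{a_k}$ by (18).

An iteration of the second kind cannot be followed by one of the first kind, because $\gamma_0c\sqrt{a_k}>Ca_k$. There are infinitely many successful iterations, so eventually all iterations are of the first kind. The radius is then nondecreasing, which contradicts $\Delta_k\le Ca_k\to0$.

Finally, $x_k$ and $x_k+s_k$ tend to $x_*$, so no other bound is active at these points. By (4), no other bound is active at $x_k^C$. □

In particular, $F(x_*)$ is nonempty for an infinite run. The next result rests on the Dennis–Moré condition [6], which Theorem 2 supplies.

**THEOREM 6.** *Assume (AS.2), and consider an infinite run in which only finitely many updates are skipped. Then $\omega_k\to0$ and $\tau_k\to0$. For all large $k$, the iteration is successful and the reduced vector $g_k+B_ks_k$ is zero. Moreover,*

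$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to0,\qquad\frac{\|s_{k+1}\|}{\|s_k\|}\to0.\tag{22}$$

*Proof.* By Theorem 4 and (16), $V_k$ is bounded. Since $\omega_k\le\|B_{k+1}-B_k\|$ for $k\in\mathcal R$, (15) gives $\omega_k\to0$.

Take $k$ large and reduce all quantities to $F(x_*)$. Then $\chi_k=\|g_k\|$, $\kappa_k\ge c$, and $G_k$ tends to the nonsingular reduced Hessian $A$ at $x_*$.

We claim that $\delta_k\ge c\|s_k\|^2$. Otherwise $\delta_k=o(\|s_k\|^2)$ along a subsequence. On it, (5) gives $\tau_k\to0$, and (17) gives $\|g_k\|=o(\|s_k\|)$. Hence $s_k^TB_ks_k=o(\|s_k\|^2)$. The matrices $B_k+\tau_kI$ are bounded and positive semidefinite, so $\|B_ks_k\|=o(\|s_k\|)$. This contradicts $B_ks_k=G_ks_k-r_k$, since $A$ is nonsingular and $\omega_k\to0$.

Now

$$f(x_k+s_k)-m_k(x_k+s_k)=\tfrac12r_k^Ts_k+O(\|s_k\|^3)=o(\|s_k\|^2),$$

so $\rho_k\to1$ and $\Delta_k$ is bounded away from zero. Since $s_k\to0$ and $\delta_k\to0$, conditions (5) and (6) give $\tau_k\to0$ and $B_ks_k=-g_k$. It follows that $g_{k+1}=r_k$, and so $\|x_{k+1}-x_*\|=o(\|s_k\|)$. This implies (22). □

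### 3.3. Convergence to local minimizers

Theorem 6 allows $x_*$ to be a saddle point. To exclude this we compare runs on different objectives, so we must fix the implementation.

**(AS.3)** The variant and the data $x_0$, $B_0$, $\Delta_0$ are fixed. Each $s_k$ and $\Delta_{k+1}$ is a fixed Borel function of the function values and gradients evaluated before it is chosen.

We now define "almost every objective." For each open ball $\mathcal B$ with rational center and radius, fix a smooth function $\zeta_{\mathcal B}$ that is supported in $\mathcal B$ and equals one on the concentric ball $\frac12\mathcal B$ of half the radius. Enumerate as $\psi_1,\psi_2,\dots$ the functions

$$\psi_{\mathcal B,q}(x)=\zeta_{\mathcal B}(x)\,q^Tx,\qquad q\in\mathbf Q^n\setminus\{0\}.$$

Choose $\alpha_i>0$, as small as desired, with $\sum_i\alpha_i\|\psi_i\|_{C^i}<\infty$. Let the $\xi_i$ be independent and uniform on $[-\alpha_i,\alpha_i]$. A property holds for *almost every objective* if, for **every** $\bar f\in C^3(\mathbf R^n)$, it holds with probability one for

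$$f=\bar f+\sum_i\xi_i\psi_i.\tag{23}$$

Such a property is prevalent in the sense of Hunt, Sauer and Yorke [9]. By Fubini's theorem, a Borel event has probability zero if, for some finite set of the $\xi_i$ and all fixed values of the others, it occurs on a Lebesgue null set.

The first part of the next lemma is a standard genericity statement (compare [17]).

**LEMMA 7.** *Assume (AS.3). For almost every objective, (AS.2) holds, and every critical point at which the algorithm evaluates $f$ is a vertex of $\Omega$.*

*Proof.* Among the $\psi_i$ are functions equal on $\Omega$ to the $n$ coordinates. For (AS.2) it therefore suffices to consider $f(x)+v^Tx$ with $f$ fixed and $v\in\mathbf R^n$ varying.

Take a relatively open face with free set $F$. By Sard's theorem, for almost every $v_F$ the stationary points on this face have nonsingular reduced Hessians, and so are countable. For almost every choice of the remaining components of $v$, the remaining partial derivatives are nonzero at all these points. Thus for almost every $v$ all critical points are nondegenerate. They are then isolated, and hence finite in number.

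Near such a $v$, the critical points form finitely many distinct $C^1$ branches $x^j(v)$. The gradient of the $j$th critical value with respect to $v$ is $x^j(v)$. Two critical values therefore agree only on a null set.

Next suppose that an evaluated point has a free variable $i$ with $\partial_if=0$. Consider the first evaluation at this point. Some rational ball $\mathcal B$ excludes all earlier evaluated points and has this one in $\frac12\mathcal B$. Let $q$ be the $i$th coordinate vector. Varying the coefficient of $\psi_{\mathcal B,q}$ does not move the point, and $\partial_if$ vanishes there for only one value of the coefficient. There are countably many choices of evaluation index, variable and ball. □

We now describe the runs that converge fast with a wrong matrix. Fix a face of $\Omega$ with free set $F\ne\emptyset$, an index $p\ge1$, a rational ball $\mathcal B$, an integer $M\ge4$ and $\varepsilon\in(0,\frac14]$. Fix also a rational vector $q$ supported on $F$ with $\frac12\le\|q\|\le1$. For the rest of the analysis, $g_k$, $s_k$, $r_k$, $B_k$, $G_k$ and $E_k$ denote quantities reduced to $F$.

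An infinite run is *trapped*, with these parameters, if it has the following five properties.

**(T1)** The points evaluated before iteration $p-1$ lie outside $\mathcal B$, and $x_k\in\frac12\mathcal B$ for $k\ge p$.

**(T2)** For $k\ge p-1$, the point $x_k$ lies in the face, iteration $k$ is successful, its update is not skipped, and $B_ks_k=-g_k$.

**(T3)** We have $L\le M$, and for $k\ge p-1$,
$$\|B_k\|,\ \|G_k\|\le M,\qquad\|r_k\|\le\|s_k\|\le\varepsilon,\qquad\|s_{k+1}\|\le\varepsilon\|s_k\|.$$

**(T4)** For $k\ge p-1$ and all $z,w\in\mathbf R^F$,
$$\|E_{k+1}w\|+\|B_{k+1}w-E_kz\|+\varepsilon\|z\|\ge2\|w\|/M.$$

**(T5)** There is $z_0$ with $\|z_0\|\le M$ and $\|E_{p-1}z_0-q\|\le\varepsilon$.

By (T2) and the identity $g_{k+1}=g_k+G_ks_k$, a trapped run satisfies

$$B_{k+1}s_{k+1}=E_ks_k\qquad(k\ge p-1).\tag{24}$$

The next proof is an invariant cone argument, as in stable manifold theory. It shows that the difference between two trapped runs cannot shrink as fast as their steps do. The test (8) makes the iteration discontinuous, and we deal with this by counting its possible outcomes.

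**LEMMA 8.** *Assume (AS.3). For each $M$ there is $\varepsilon_M\in(0,\frac14]$ with the following property. For any parameters as above with $\varepsilon=\varepsilon_M$, and any $\hat f\in C^3(\mathbf R^n)$, the set $T$ of real $t$ for which the run on $\hat f+t\psi_{\mathcal B,q}$ is trapped has measure zero.*

*Proof.* Here $C$ depends only on $M$ and $\theta$.

We first record a Lipschitz property of each update. Put $\hat s=s_k/\|s_k\|$ and $v=r_k/\|s_k\|$, so that $\|v\|\le1$. Since the step lies in the face, the reduced correction is given by (9) or (10) applied to reduced quantities. The PSB correction is a polynomial in $(v,\hat s)$. For SR1, the test (8) implies $|v^T\hat s|\ge\theta\|v\|$, because reduction preserves $r_k^Ts_k$ and does not increase $\|r_k\|$. For two such pairs with $0<\|v'\|\le\|v\|$,

$$\frac{vv^T}{v^T\hat s}-\frac{v'v'^T}{v'^T\hat s'}=\frac{vv^T-v'v'^T}{v^T\hat s}+\frac{v'^T\hat s'-v^T\hat s}{(v^T\hat s)(v'^T\hat s')}\,v'v'^T.$$

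The right side has norm at most $3\theta^{-2}(\|v-v'\|+\|\hat s-\hat s'\|)$, and the same bound on the difference of the corrections holds if $v'=0$. Thus two corrections computed by the same formula differ by at most

$$C(\|v-v'\|+\|\hat s-\hat s'\|).\tag{25}$$

Fix $N\ge p$. Take $t,t'\in T$ whose runs use the same formula at each of the iterations $p-1,\dots,N-1$, and mark the second run with primes. By (T1), (T2) and (AS.3), the runs have the same $x_{p-1}$, $B_{p-1}$, $s_{p-1}$ and $x_p$. On $\frac12\mathcal B$ the two objectives have equal Hessians, and their gradients differ by $(t'-t)q$.

Put $R_k=\max(\|s_k\|,\|s_k'\|)$ and $a_{p-1}=|t'-t|$. For $k\ge p$ put

$$a_k=\|s_k'-s_k\|,\qquad h_k=\|B_k'-B_k\|+\|x_k'-x_k\|.$$

We prove that, if $\varepsilon$ is small enough, then for $p\le k\le N$,

$$a_k\ge\frac{a_{k-1}}{2M^2},\qquad\|E_k(s_k'-s_k)\|\ge\frac{a_k}M,\qquad h_kR_k\le\sqrt\varepsilon\,a_k.\tag{26}$$

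It suffices to find a vector $z$ such that

$$\begin{gathered}\|z\|\le Ma_{k-1},\qquad\|E_{k-1}z\|\ge a_{k-1}/M,\qquad h_kR_k\le C\varepsilon a_{k-1},\\ \|B_k(s_k'-s_k)-E_{k-1}z\|\le C\sqrt\varepsilon\,a_{k-1}.\end{gathered}\tag{27}$$

Indeed, (27) gives $Ma_k\ge(1/M-C\sqrt\varepsilon)a_{k-1}$. For small $\varepsilon$ this yields the first inequality of (26), and then the third. By (T4),

$$\|E_k(s_k'-s_k)\|\ge2a_k/M-(C\sqrt\varepsilon+M\varepsilon)a_{k-1},$$

which yields the second.

For $k=p$, take $z=(t-t')z_0$. The first two inequalities of (27) follow from (T5). The residuals at iteration $p-1$ differ by $(t'-t)q$, so (25) gives $h_p\le Ca_{p-1}/R_{p-1}$. Since $R_p\le\varepsilon R_{p-1}$, the third inequality holds. The fourth follows from (T5) and

$$B_p(s_p'-s_p)=(t-t')q-(B_p'-B_p)s_p'.$$

Now suppose that (26) holds at some $k<N$. We verify (27) at $k+1$ with $z=s_k'-s_k$. The first two inequalities are immediate. Both steps lie in $\frac12\mathcal B$, so

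$$\|G_k'-G_k\|\le M(h_k+a_k),\qquad\|E_k'-E_k\|\le(M+1)(h_k+a_k).$$

The normalized steps differ by at most $2a_k/R_k$, and $v=-E_k\hat s$. By (25),

$$h_{k+1}\le C(h_k+a_k/R_k),\qquad\text{and so}\qquad h_{k+1}R_{k+1}\le C\varepsilon a_k.$$

Subtracting the two instances of (24) gives

$$B_{k+1}(s_{k+1}'-s_{k+1})-E_k(s_k'-s_k)=(E_k'-E_k)s_k'-(B_{k+1}'-B_{k+1})s_{k+1}'.$$

The right side has norm at most $(M+1)(h_k+a_k)R_k+h_{k+1}R_{k+1}\le C\sqrt\varepsilon\,a_k$. The only inductive information used here is (26), so the constants do not grow with $k$. This proves (26).

It follows that

$$|t-t'|\le(2M^2)^{N-p+1}a_N\le2(2M^2\varepsilon)^{N-p+1}.$$

There are at most $2^{N-p+1}$ sequences of formulas. The outer measure of $T$ is therefore at most $2(4M^2\varepsilon)^{N-p+1}$. We choose $\varepsilon_M$ so that also $4M^2\varepsilon_M<1$, and let $N\to\infty$. □

We can now prove the main result.

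**THEOREM 9.** *Assume (AS.3). For almost every objective, the run of the switching variant has one of the following two properties.*

(i) *It stops at a vertex of $\Omega$ that is a strict local minimizer of (1).*

(ii) *It converges Q-superlinearly to a strict local minimizer $x_*$ that satisfies strict complementarity and has a positive definite reduced Hessian $A$. The active bounds at $x_*$ are identified after finitely many iterations, and the reduced matrices $B_k$ converge to $A$.*

*For almost every objective, the run of the skipping variant satisfies (i) or (ii) unless it skips infinitely many updates.*

*Proof.* With $\varepsilon=\varepsilon_M$, there are countably many choices of parameters for a trapped run, and each defines a Borel event. By Lemma 8, the run is almost surely not trapped for any of them. Fix an objective for which this holds together with the conclusions of Lemma 7.

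If the run stops, it stops at a nondegenerate critical vertex. Such a point is a strict local minimizer, and (i) holds.

Otherwise, suppose that only finitely many updates are skipped. Theorem 4, Lemma 5 and Theorem 6 apply. Reduce all quantities to $F=F(x_*)$, and let $A$ be the reduced Hessian at $x_*$. We show that $E_k\to0$.

By (15) and (16), the SR1 corrections and the changes in $G_k$ are summable. For large $k$, a PSB update acts on the reduced error as in Lemma 1(ii), and so increases none of its singular values. Each sequence $\sigma_i(E_k)$ thus has summable increases, and therefore converges. Since $\omega_k\to0$, we also have $E_{k+1}-E_k\to0$.

Let $\mathcal E$ be the compact set of limit points of $E_k$. Its members all have the same singular values, and hence the same rank. Since $\tau_k\to0$, the matrix $A+E$ is positive semidefinite for every $E\in\mathcal E$. Consider

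$$\Gamma(E,w)=\|Ew\|+\operatorname{dist}\big((A+E)w,\ \operatorname{range}E\big).$$

This function is continuous on $\mathcal E\times\mathbf R^F$, because the rank is constant.

If $\Gamma(E,w)=0$, then $Ew=0$ and $(A+E)w=Ez$ for some $z$. Hence $w^T(A+E)w=0$, and semidefiniteness gives $(A+E)w=0$. Thus $Aw=0$, and $w=0$. By compactness, for all sufficiently large $M$,

$$\Gamma(E,w)\ge3\|w\|/M\qquad(E\in\mathcal E,\ w\in\mathbf R^F).\tag{28}$$

Suppose that $\sigma=\lim\|E_k\|$ is positive. Choose an integer $M\ge4$ that satisfies (28) and exceeds $L$, $1/\sigma$, $\sup\|B_k\|$ and $\sup\|G_k\|$. Put $\varepsilon=\varepsilon_M$. We check that the run is trapped when $p$ is large.

- Properties (T2) and (T3) follow from Lemma 5 and Theorem 6.
- The distance from $(E_k,E_{k+1},B_{k+1})$ to the set $\{(E,E,A+E):E\in\mathcal E\}$ tends to zero. Hence (28) gives (T4).
- There is $z_0$ with $\|z_0\|\le M$ and $\|E_{p-1}z_0\|=\frac34$. Any rational $q$ supported on $F$ and within $\varepsilon$ of $E_{p-1}z_0$ gives (T5).
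- By Lemma 7, no evaluated point equals $x_*$. By (22), for large $p$ the point $x_{p-1}$ is the closest to $x_*$ of those evaluated before iteration $p-1$, and $\|x_k-x_*\|\le\|x_{p-1}-x_*\|/10$ for $k\ge p$. A rational ball with center near $x_*$ and radius near $\|x_{p-1}-x_*\|/2$ gives (T1).

This contradicts the choice of objective. Hence $E_k\to0$, that is, $B_k\to A$. The matrix $A$ is then positive semidefinite, because $\tau_k\to0$, and it is nonsingular. With strict complementarity, this gives the second-order sufficient conditions at $x_*$, and (ii) holds. □

Two examples explain the restrictions in the theorem. In both we take $s_k=x_k^C-x_k$, which satisfies (4)–(6) along the runs described.

*A random choice of $(x_0,B_0)$ does not remove the exceptional objectives.* Let $\Omega=[0,5]$, $\Delta_0=5$, $\mu=\frac1{10}$ and $\eta=\frac34$. Divide the radius by 5 when $\rho_k<\eta$, and keep it otherwise. Let $f$ be a polynomial with $f''(2)<0$ for which $(f,f')$ equals $(2,1)$, $(0,-2)$, $(-\frac32,-1)$ and $(-2,0)$ at $x=4,0,1,2$, respectively. Every start $(x_0,B_0)$ near $(4,0)$ gives $x_1=0$, $x_2=1$, $B_2=1$ and $x_3=2$. The run stops at a local maximizer.

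*Persistent skipping can defeat (ii) on an open set of objectives.* On $[-1,1]\times[0,1]$, let $f(v,w)=\frac12v^2+aw(2+v)$ with $a=2/\theta$. Take $x_0=(\frac12,0)$, $B_0=2I$ and $\Delta_0=1$. The steps stay on the face $w=0$, and the full residual is parallel to $(-1,a)$, so (8) always fails. The skipping variant keeps $B_k=2I$ and halves $v$ at each iteration. The skipping and the linear rate persist under all sufficiently small $C^2$ perturbations of $f$.

## 4. Conclusions and perspectives

The growth and curvature conditions that [4] places on the model Hessians can be replaced by a concrete secant update. Theorem 2 gives the safeguarded SR1 formula a counterpart of the bounded deterioration property of the classical rank-two updates [2], and it needs neither convexity nor independence of the steps. With the PSB update in place of skipping, the method finds a strict local minimizer of almost every objective from function values and gradients alone.

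The results are asymptotic. The constant $\Lambda$ is exponential in $n$, and we obtain no bound on the time spent near a saddle point. Condition (6) asks for exact solution of the final reduced systems, so truncated inner iterations are not covered by Theorems 6 and 9. We have also not decided whether the skipping variant can converge to a saddle point for an open set of objectives. By Theorem 9, for almost every objective such a run would have to skip infinitely many updates.
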